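# Accuracy versus stability in fast randomized iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast randomized iteration replaces the iterates of $v_{t+1}=Kv_t$ by unbiased random vectors with $m$ nonzero entries. Compression rules are designed to make the error of a single step small, and good ones achieve $\gamma/\sqrt m$ with an absolute constant $\gamma$. We ask whether such a rule can keep the iteration stable whenever $K$ is sparse and its powers decay in $\ell^1$. It cannot. For every $\gamma$ there are sparse symmetric matrices with $\|K\|_1=2$ and $\|K^2\|_1\le 1/4$ on which every rule of this accuracy produces exponentially growing iterates, unless $m$ is proportional to the dimension. The obstruction is sharp: universally stable rules with error $\gamma_m/\sqrt m$ exist if and only if $\gamma_m\to\infty$. We find the same conflict in power iteration and, uniformly in the time step, in perturbations of the identity. We also determine, up to constants, the smallest time-uniform error that any unbiased sparse iteration can achieve on these matrices.

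## 1. Introduction

Random walks have been used to apply powers of a matrix since the work of von Neumann and Ulam [6]. Independent walkers do not see cancellation between entries of opposite sign, so their convergence is governed by the entrywise absolute value $|K|$ instead of $K$ [13, 22]. Methods that store a whole sparse vector add up the contributions arriving at each index, and so recover some of the cancellation. This idea underlies full configuration interaction quantum Monte Carlo [2] and the fast randomized iteration (FRI) of Lim and Weare [14]. In its linear form FRI is

$$V_{t+1}=K\,\Phi^m_t(V_t), \tag{1}$$

where the $\Phi^m_t$ are independent, unbiased compressions to $m$ nonzero entries.

The theory in [14] rests on the one-step bound

$$|||\Phi^m(v)-v|||\le \frac{\gamma}{\sqrt m}\,\|v\|_1,\qquad |||X|||:=\sup_{\|f\|_\infty\le1}\big(\mathbf E|f^{H}X|^2\big)^{1/2}, \tag{2}$$

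with $\gamma$ independent of $m$ and of the dimension $n$. Later work on compression has concentrated on reducing the one-step error [8, 9, 21], as did earlier work on resampling [5]. But the right side of (2) is proportional to $\|v\|_1$, so the resulting estimates are useful only while $\|V_t\|_1$ stays bounded. The stability theorem of [14] controls this norm for non-negative matrices. For a general $\ell^2$ contraction it asks for $m$ of order $n$, a requirement that the authors expected to be pessimistic in most applications.

The goal of this article is to answer the following question. *Suppose that $K$ is sparse and that its powers decay in $\ell^1$, uniformly in the dimension. Is there a compression rule satisfying (2) for which (1) inherits this stability once $m$ exceeds a dimension-independent threshold?*

The answer is no, even if the rule may depend on $K$ and on the past. The reason is short. A cancellation may require $Q$ entries to survive together. There is room for only $m/Q$ such groups, and choosing among groups has variance of order $Q/m$. When $Q\gg\gamma^2$, a rule obeying (2) is therefore forced to break the groups up. The same reasoning suggests a remedy, which is to compress rarely and severely. We prove that this works as soon as $\gamma$ is allowed to grow with $m$, however slowly.

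The closest earlier results are the following. Weare and Webber [21] prove dimension-independent bounds for linear systems when $\|K\|_1<1$, together with a variant under weaker hypotheses. They use the pivotal rule, which they show minimizes the mean square error of one step. Corollary 1 below shows that this rule is not stable on all sparse matrices with decaying powers, while Theorem 2 solves linear systems with all of them. Lu and Wang [17] control the iterates through the trivial bound $\|K\|_1^t$, and Corollary 1 shows that this rate cannot be improved on the basis of (2). Hajłasz, Musco, Weare and Webber [10] obtain dimension-independent guarantees for deterministic truncation when the leading eigenvector is compressible. Liu [16] shows that one-step optimality and stability can disagree for state-independent low-rank sampling of the *matrix*. The population needed for cancellation has also been studied heuristically and numerically in quantum chemistry [19]. To our knowledge, it has not been shown before that one-step accuracy itself causes instability.

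Section 2 sets out the framework. Section 3 contains the instability results, and Section 4 gives stable rules and determines their cost. All proofs are collected after the references.

## 2. A general framework

We write $\|v\|_0$ for the number of nonzero entries of $v$, $\|K\|_p$ for induced matrix norms, and $v_t=K^tv_0$. For $q\ge2$, $C\ge1$ and $0<\alpha<1$, let $\mathcal K(q,C,\alpha)$ be the class of square matrices, of any dimension, with at most $q$ nonzero entries per column and

$$\|K^t\|_1\le C\alpha^t\quad\text{for all }t\ge0.$$

An unbiased method has $\mathbf E\|V_t\|_1\ge\|K^tv_0\|_1$. A condition of this kind is thus necessary for dimension-independent exponential stability in $\ell^1$.

**Basic conditions.** An *$m$-scheme* is a sequence of integrable random vectors $V_0=v_0,Y_0,V_1,Y_1,\dots$ with a filtration $(\mathcal F_t)$, such that $V_t$ is $\mathcal F_t$-measurable, $Y_t$ is $\mathcal F_{t+1}$-measurable, and

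$$\|Y_t\|_0\le m,\qquad \mathbf E[Y_t\mid\mathcal F_t]=V_t,\qquad V_{t+1}=KY_t .$$

It is *$\gamma$-accurate* if the conditional law of $Y_t$ given $\mathcal F_t$ satisfies $|||Y_t-V_t|||\le\gamma\|V_t\|_1/\sqrt m$. A scheme may use any knowledge of $K$ and of the past.

A *rule* is an unbiased random map to vectors with at most $m$ nonzero entries. Independent applications of it, as in (1), give an $m$-scheme. A rule is $\gamma$-accurate if it satisfies (2), and *norm preserving* if $\|\Phi(v)\|_1=\|v\|_1$ almost surely. In the latter case equality holds in $\mathbf E|\Phi(v)_j|\ge|v_j|$ for each $j$, so $\Phi(v)_j$ is a non-negative multiple of $v_j$.

**An additional condition.** For perturbations of the identity, [14] requires

$$|||\Phi(v+w)-v-w|||^2\le\frac{\gamma^2}{m}\,\|w\|_1\|v+w\|_1\quad\text{whenever }\|v\|_0\le m. \tag{3}$$

We use three elementary properties of the norm. The third is a block version of [14, Lemma 2].

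**Lemma 1.**

(a) *$|||KX|||\le\|K\|_1|||X|||$.*

(b) *Martingale differences $X_i$ satisfy $|||\sum_iX_i|||^2\le\sum_i|||X_i|||^2$.*

(c) *If the vectors $f_x$ have disjoint supports and $\|f_x\|_\infty\le1$, then $\sum_x\mathbf E|f_x^HX|^2\le|||X|||^2$. In particular $\mathbf E\|X\|_2^2\le|||X|||^2$.*

From now on $\Phi^m$ denotes the *pivotal rule* [9, 21]. If $\|u\|_0\le m$, it returns $u$. Otherwise choose $\tau>0$ so that the numbers $p_j=\min\{1,|u_j|/\tau\}$ sum to $m$. Pivotal sampling [3, 20] produces $I_j\in\{0,1\}$ with $\mathbf EI_j=p_j$, $\sum_jI_j=m$, and $\operatorname{cov}(I_i,I_j)\le0$ for $i\ne j$. Set $\Phi^m(u)_j=I_ju_j/p_j$, with $0/0=0$. Bounds like the following appear in [21, Section 5], and we include a proof for completeness.

**Lemma 2.** *The pivotal rule is norm preserving. It satisfies (2) with $\gamma=\sqrt2$ and (3) with $\gamma=2$.*

## 3. Instability

Our examples consist of many copies of a small matrix, coupled by a random walk on an expander. Fix an even $D\ge16$. There is $c_D\in(0,1)$ such that, with probability tending to one as $N\to\infty$, a random $D$-regular graph on $N$ vertices has two properties:

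- every set $X$ of at most $c_DN$ vertices has at least $(D-3)|X|$ neighbors [11, Theorem 4.16];
- every adjacency eigenvalue except the largest has modulus at most $D/2$ [7].

Fix such a graph for each $N\ge N_D$, and let $P$ be its adjacency matrix divided by $D$. A vector $z\in\mathbb C^N\otimes\mathbb C^r$ consists of $N$ *blocks* $z_x\in\mathbb C^r$. The first inequality below is the $\ell^1$ restricted isometry property of expanders [1].

**Lemma 3.** *Let $\tilde P$ be obtained from $P$ by changing the signs of any set of entries. If $z$ has at most $c_DN$ nonzero blocks, then*

$$\|(\tilde P\otimes I)z\|_1\ge\Big(1-\frac6D\Big)\|z\|_1,\qquad \|(\tilde P\otimes I)z\|_2\le\frac3{\sqrt D}\|z\|_2 .$$

Given an integer $Q$, call a block *light* if it has at most $Q$ nonzero entries, and *heavy* otherwise. Let $\Lambda(z)$ be the sum of $\|z_x\|_1$ over the light blocks. An accurate compression of a well spread vector must put most of its mass in light blocks.

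**Lemma 4.** *Let $v\in\mathbb C^N\otimes\mathbb C^r$. If $\|Y\|_0\le m$, $\mathbf EY=v$ and $|||Y-v|||\le\gamma\|v\|_1/\sqrt m$, then*

$$\mathbf E\Lambda(Y)\ge\Big(1-\frac{\gamma}{\sqrt Q}\Big)\|v\|_1-\sqrt{\frac{rm}{Q}}\,\|v\|_2 .$$

For an $r\times r$ matrix $B$, put $\lambda_Q(B)=\min\{\|By\|_1:\|y\|_1=1,\ \|y\|_0\le Q\}$. The next theorem says that, however large $m$ is, the scheme behaves as if each copy of $B$ had been allotted only $\mathcal O(\gamma^2)$ entries.

**Theorem 1.** *Let $B$ be an invertible $r\times r$ matrix, $\gamma\ge1$ and $Q\ge4\gamma^2$. Suppose that $\sqrt D\ge24\sqrt r\,\|B\|_2\|B^{-1}\|_1$ and $m\le c_DN$. Then every $\gamma$-accurate $m$-scheme for $K=P\otimes B$ with $v_0\neq0$ has $\mathbf E\|V_t\|_1>0$ for all $t$, and*

$$\mathbf E\|V_{t+1}\|_1\ge\Big(1-\frac6D\Big)\Big(1-\frac{2\gamma}{\sqrt Q}\Big)\lambda_Q(B)\;\mathbf E\|V_t\|_1\qquad\text{for }t\ge1+\log_{16}m .$$

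Taking for $B$ the signed hypercube matrix of Huang [12] gives an example in which almost no cancellation is captured.

**Corollary 1.** *For every $\gamma\ge1$ and $\eta\in(0,1)$ there are $q$ and $c>0$, and real symmetric matrices $K$ of arbitrarily large dimension $n$ with $q$ nonzero entries per column, such that*

$$\|K\|_1=1,\qquad\|K^2\|_1\le\eta,\qquad\text{and}\qquad\liminf_{t\to\infty}\big(\mathbf E\|V_t\|_1\big)^{1/t}\ge1-\eta$$

*for every $\gamma$-accurate $m$-scheme with $m\le cn$ and $v_0\ne0$.*

Take $\eta=1/16$ and double $K$. The resulting matrix lies in $\mathcal K(q,4,1/2)$, and two deterministic steps shrink every vector by a factor of at least four. Yet $\mathbf E\|V_t\|_1$ grows at rate at least $15/8$. The error grows as well, since $|||V_t-v_t|||\ge\mathbf E\|V_t\|_1/\sqrt{qm}-\|v_t\|_2$.

*Remark 1.* The systematic rule used in the experiments of [14] need not satisfy (2) for every ordering of the entries. However, the proof of Theorem 1 uses (2) only to bound $\mathbf E\|Y-v\|_2^2$ and the sum of the variances of the block masses. Both bounds hold for the systematic rule, with $\gamma=1$, if the entries of each block are visited consecutively. Indeed, the number of entries selected in a block is then a randomized rounding of its mean, so its variance is at most its mean.

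**3.1. The eigenproblem revisited.** Normalizing the iterates does not help, and the failure is not confined to rare events. Consider the randomized power iteration $V_{t+1}=KY_t/\|KY_t\|_1$, where $Y_t$ is a compression of $V_t$ and $v_0$ is a probability vector.

**Corollary 2.** *For every $\gamma\ge1$ and $\eta\in(0,1)$ there are $q$ and $c>0$, and real symmetric matrices $K$ of arbitrarily large dimension $n$ with at most $q$ nonzero entries per column, with the following properties. The vector $v_*=\mathbf 1/n$ is an eigenvector with simple eigenvalue $1$, all other eigenvalues lie in $[-\frac12,\frac12]$, and $K^2$ is doubly stochastic. Moreover:*

(a) *Every norm preserving, $\gamma$-accurate rule with $m\le cn$ gives $\mathbf E|\mathbf 1^TV_t|\le\eta$ for all $t\ge2+\log_{16}m$, although $\mathbf 1^Tv_*=1$.*

(b) *If $\Phi^k$ is applied at even times and no compression is made at odd times, then $\|Y_t\|_0\le qk$ and*

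$$|||V_{2j}-v_*|||\le\sqrt n\,4^{-j}+\sqrt{(4+2\log_2n)/k}.$$

On these matrices the accurate rules need order $n$ entries, while order $\log n$ entries suffice.

**3.2. Perturbations of identity.** One might hope that a small time step, combined with the stronger condition (3), would restore stability. It does not.

**Theorem 2′.** *For every $\gamma\ge1$ there are $q$ and $c>0$, and real symmetric matrices $A$ of arbitrarily large dimension $n$ with at most $q$ nonzero entries per column, such that*

$$\|A\|_1\le65,\qquad\|(I+\varepsilon A)^t\|_1\le128\,(1-\varepsilon/2)^t\quad\text{for all }\varepsilon\in(0,\tfrac12],\ t\ge0,$$

*and the following holds. For each $m\le cn$ there is $v_0\neq0$ such that, for all $\varepsilon\in(0,\frac12]$ and every norm preserving rule satisfying (3), iteration (1) with $K=I+\varepsilon A$ has*

$$\mathbf E\|V_t\|_1\ge4^{\varepsilon t}\|v_0\|_1\quad\text{whenever $t$ is a multiple of }\lfloor1/(2\varepsilon)\rfloor .$$

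## 4. Compression rules

For $k\le m$ define the *lazy rule*

$$\Psi^{m,k}(v)=\begin{cases}v,&\|v\|_0\le m,\\ \Phi^k(v),&\|v\|_0>m.\end{cases}$$

It is norm preserving and $\sqrt{2m/k}$-accurate, and it uses no information about $K$ or the past. By discarding more than it must, it buys several exact multiplications in a row.

We claim no novelty for the device itself. Resampling only when a trigger fires is standard in sequential Monte Carlo [15], and resampling to a memory budget is used in Pauli propagation [18]. Summing blocks of paths before sampling is a known way to soften the sign problem [4]. What is new is that a loss of accuracy of this kind is both necessary and sufficient. We allow an inhomogeneous term, so that linear systems are covered.

**Theorem 2.** *Let $K\in\mathcal K(q,C,\alpha)$ and $\alpha<\beta<1$, and choose an integer $s\ge1$ with $C\alpha^s\le\beta^s$. Suppose that $m\ge2q^{s-1}k$ and $\|b\|_0\le k$. Let $V_{t+1}=K\Psi_t^{m,k}(V_t)+b$ and $v_{t+1}=Kv_t+b$, with $V_0=v_0$. Then, almost surely,*

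$$\|V_t\|_1\le M_t:=C^2\beta^t\|v_0\|_1+\frac{2C^2\|b\|_1}{(1-\alpha)(1-\beta)},$$

*and*

$$|||V_t-v_t|||\le\frac{\sqrt2\,C}{\sqrt{1-\alpha^2/\beta^2}}\;\frac{M_t}{\sqrt k}.$$

So for every class $\mathcal K(q,C,\alpha)$ some value of $\gamma$ permits stability, while every value of $\gamma$ fails on some class.

Consider a sequence of rules, one for each $m$ and each defined in every dimension. Call it *universally stable* if for each $(q,C,\alpha)$ there is $m_0$ such that (1) has $\sup_t\mathbf E\|V_t\|_1<\infty$ for all $m\ge m_0$, all $K\in\mathcal K(q,C,\alpha)$ and all $v_0$. The following theorem answers the question posed in the introduction.

**Theorem 3.** *Let $\gamma_m\ge\sqrt2$. There is a universally stable sequence of rules whose $m$th member is $\gamma_m$-accurate if and only if $\gamma_m\to\infty$.*

*Remark 2.* A one-step error of $\log\log m/\sqrt m$ is thus compatible with universal stability, and an error of $10^6/\sqrt m$ is not.

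**4.1. The cost of stability.** We now drop every requirement on single steps and ask for the best achievable error in the iterates themselves. Define

$$\mathcal E_m(q,C,\alpha)=\sup_{K\in\mathcal K(q,C,\alpha),\ \|v_0\|_1=1}\ \ \inf_{m\text{-schemes}}\ \ \sup_{t\ge0}\,|||V_t-v_t|||,\qquad\theta=\frac{\log q}{\log(1/\alpha)} .$$

**Theorem 4.** *There are $c_1,c_2>0$, depending only on $q$ and $\alpha$, such that for all $C\ge1$:*

(a) *if $m\le c_1C^\theta$, then $\mathcal E_m(q,C,\alpha)=\infty$;*

(b) *if $m\ge c_2C^\theta$, then*

$$c_1\,\frac{\max\{C,C^{\theta/2}\}}{\sqrt m}\le\mathcal E_m(q,C,\alpha)\le c_2\,\frac{\max\{C,C^{\theta/2}\}}{\sqrt m}.$$

*The upper bound is attained by a scheme that uses $K$ only through matrix-vector products.*

The term $C/\sqrt m$ is the error of one compression amplified by the transient growth of $K^t$. When $\alpha^2q\le1$, nothing more has to be paid. When $\alpha^2q>1$, the need to preserve cancellations dominates. Part (a) shows that the requirement on $m$ in Theorem 2 has the right exponent as $\beta\uparrow1$.

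**4.2. Perturbations of identity.** For $K=I+\varepsilon A$, Theorem 2 would require $m$ exponential in $1/\varepsilon$. This is avoided by using two strengths of compression.

**Theorem 5.** *Let $A$ have at most $q\ge2$ nonzero entries per column, and let $K=I+\varepsilon A$. Suppose that $\|K^s\|_1\le1/4$ and $s\varepsilon\|A\|_1\le T$, where $T\ge1$. Apply $\Phi^k$ at times divisible by $s$ and $\Phi^m$ at all other times, where $m\ge256\,Te^{2T}q^{5T+8}\,k$. Then for all $t$,*

$$\mathbf E\|V_t\|_1^2\le e^{2T}4^{-\lfloor t/s\rfloor}\|v_0\|_1^2,\qquad|||V_t-v_t|||\le\frac{2e^T}{\sqrt k}\|v_0\|_1 .$$

The ratio $m/k$ depends on neither $\varepsilon$ nor $n$. In particular, the theorem applies to the matrices of Theorem 2′, with $s=\lceil13/\varepsilon\rceil$ and $T=900$. There, inserting an occasional severe compression turns the unstable pivotal iteration into a stable one.

## 5. Discussion

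For sparse matrices with decaying powers, the growth of $\|V_t\|_1$ in FRI can always be removed at a dimension-independent cost. It cannot always be removed by raising $m$ while holding the constant in (2) fixed. One-step error is therefore an incomplete criterion for choosing a compression rule, and the ratio $m/k$ deserves to be treated as a second tuning parameter.

The results have limits. The examples are constructed for the purpose, and their constants are large and not optimized. We do not claim that the matrices of quantum chemistry behave like them, and we have not tested the lazy rule numerically. The lower bounds concern schemes that are unbiased at each step, so they do not cover deterministic truncation or initiator approximations. Our general upper bounds concern linear and affine iterations, and we treat normalized power iteration only for the family in Corollary 2. It would be interesting to know whether accurate rules can also fail for stable finite difference operators on low-dimensional lattices, where no expander is available.

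## List of proofs

Throughout, $\xi_t=Y_t-V_t$ denotes the compression error. The $\xi_t$ are martingale differences.

**Proof of Lemma 1.** Part (a) follows from $\|K^Hf\|_\infty\le\|K\|_1\|f\|_\infty$. Part (b) follows from the orthogonality of the $f^HX_i$ for each fixed $f$. For (c), apply the definition of the norm to $f=\sum_x\pm f_x$ and average over independent signs. ∎

**Proof of Lemma 2.** We may assume $\|u\|_0>m$. Entries with $p_j=1$ are preserved. The other selected entries have modulus $\tau$, and their number is $\sum_{p_j<1}p_j$. Hence the $\ell^1$ norm is preserved. Also $m=\sum_jp_j\le\|u\|_1/\tau$.

For $\|f\|_\infty\le1$ we have $f^H(\Phi^m(u)-u)=\sum_jg_j(I_j-p_j)$ with $|g_j|\le\tau$. The covariance matrix of the $I_j$ has zero row sums and non-positive off-diagonal entries. The moduli of its entries therefore sum to twice its trace, and

$$|||\Phi^m(u)-u|||^2\le2\tau^2\sum_jp_j(1-p_j).$$

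The right side is at most $2\tau^2m\le2\|u\|_1^2/m$, which is (2).

If $u=v+w$ with $\|v\|_0\le m$, take a set $X$ of $m$ indices containing the support of $v$. Then

$$\sum_{j\in X}(1-p_j)=\sum_{j\notin X}p_j\le\|w\|_1/\tau .$$

The right side of the previous bound is thus at most $4\tau\|w\|_1\le4\|w\|_1\|u\|_1/m$, which is (3). ∎

**Proof of Lemma 3.** Let $X$ be the set of nonzero blocks. Every $X'\subseteq X$ has at least $(D-3)|X'|$ neighbors. By Hall's theorem we can assign $D-3$ of its neighbors to each $x\in X$, so that no vertex is assigned twice.

Write the columns of $\tilde P$ indexed by $X$ as $P'+P''$, where $P'$ contains the assigned entries. Then $P'$ has $D-3$ nonzero entries per column and at most one per row, and $P''$ has three per column. Hence

$$\|(P'\otimes I)z\|_1=(1-3/D)\|z\|_1,\qquad\|(P''\otimes I)z\|_1\le(3/D)\|z\|_1,$$

which gives the first inequality. The bound $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ for matrices gives $\|P'\|_2^2\le1/D$ and $\|P''\|_2^2\le3/D$, which gives the second. ∎

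**Proof of Lemma 4.** Choose $f_x$ supported on block $x$ with $\|f_x\|_\infty\le1$ and $f_x^Hv=\|v_x\|_1$. Put $Z_x=f_x^HY$. By Lemma 1(c) and $\|v_x\|_1\le\sqrt r\|v_x\|_2$,

$$\mathbf E\|Z\|_2\le\|\mathbf EZ\|_2+|||Y-v|||\le\sqrt r\,\|v\|_2+\gamma\|v\|_1/\sqrt m .$$

We have $|Z_x|\le\|Y_x\|_1$, and $Y$ has at most $m/Q$ heavy blocks. The Cauchy–Schwarz inequality over the heavy blocks gives

$$\|v\|_1=\mathbf E\sum_xZ_x\le\mathbf E\Lambda(Y)+\sqrt{m/Q}\;\mathbf E\|Z\|_2 .$$

Combining the two displays proves the lemma. ∎

**Proof of Theorem 1.** The vector $(I\otimes B)Y_t$ has at most $m$ nonzero blocks. By Lemma 3,

$$\|KY_t\|_1\ge\frac{\|Y_t\|_1}{2\|B^{-1}\|_1},\qquad\|KY_t\|_2\le\frac{3\|B\|_2}{\sqrt D}\|Y_t\|_2, \tag{4}$$

$$\|KY_t\|_1\ge(1-6/D)\,\lambda_Q(B)\,\Lambda(Y_t). \tag{5}$$

Put $a_t=\mathbf E\|V_t\|_1$ and $z_t=\sqrt m\,\mathbf E\|V_t\|_2$. Unbiasedness gives $\mathbf E\|Y_t\|_1\ge a_t$. Accuracy and Lemma 1(c) give $\sqrt m\,\mathbf E\|Y_t\|_2\le z_t+\gamma a_t$. So (4) shows that $a_t>0$ for all $t$, and that $\rho_t=z_t/a_t$ satisfies

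$$\rho_{t+1}\le\delta(\rho_t+\gamma),\qquad\delta=\frac{6\|B\|_2\|B^{-1}\|_1}{\sqrt D}\le\frac1{4\sqrt r}. \tag{6}$$

Since $\rho_0\le\sqrt m$ and $\delta\le1/4$, for $t\ge1+\log_{16}m$ we get

$$\rho_t\le\delta^t\sqrt m+\tfrac43\delta\gamma\le\delta+\tfrac43\delta\gamma\le\gamma/\sqrt r .$$

Apply Lemma 4 conditionally on $\mathcal F_t$ and take expectations. For these $t$,

$$\mathbf E\Lambda(Y_t)\ge\Big(1-\frac\gamma{\sqrt Q}-\frac{\sqrt r\,\rho_t}{\sqrt Q}\Big)a_t\ge\Big(1-\frac{2\gamma}{\sqrt Q}\Big)a_t . \tag{7}$$

Now use (5). ∎

**Proof of Corollary 1.** Following [12], let

$$S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_{d+1}=\begin{pmatrix}S_d&I\\I&-S_d\end{pmatrix}.$$

Then $S_d$ is a symmetric signing of the adjacency matrix of the $d$-dimensional hypercube, and $S_d^2=dI$ by induction.

Two vertices of the hypercube have at most two common neighbors. So if $\|y\|_0\le Q$, each vertex in the support of $y$ has at least $d-2Q$ neighbors adjacent to no other vertex of the support. Summing $|(S_dy)_i|$ over these neighbors gives

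$$\lambda_Q(S_d/d)\ge1-2Q/d. \tag{8}$$

Take $B=S_d/d$ and $K=P\otimes B$. This matrix is symmetric and has $q=Dd$ nonzero entries per column. Also $\|K\|_1=1$ and $\|K^2\|_1=\|P^2\|_1/d=1/d$.

Choose $Q$, then $d\ge1/\eta$, then $D$, so large that Theorem 1 applies and

$$(1-6/D)(1-2\gamma/\sqrt Q)(1-2Q/d)\ge1-\eta .$$

The claim follows with $c=2^{-d}c_D$. ∎

**Proof of Corollary 2.** Let $r=4^j$, and let $H$ be the $j$th tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-I$. Then $H$ is symmetric, $H^2=I$, $H\mathbf 1=\mathbf 1$, and all entries of $H$ have modulus $r^{-1/2}$. If $\|y\|_0\le Q$ and $\|y\|_1=1$, then

$$\|Hy\|_1\ge\|Hy\|_2^2/\|Hy\|_\infty\ge\sqrt r/Q .$$

Put $\Pi_r=\mathbf 1\mathbf 1^T/r$ and $B=\frac12(H+\Pi_r)$. The eigenvalue $1$ of $B$ is simple, and its other eigenvalues are $\pm\frac12$. Moreover

$$B^2=\tfrac14I+\tfrac34\Pi_r,\qquad\lambda:=\lambda_Q(B)\ge\tfrac12(\sqrt r/Q-1).$$

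Hence $K=P\otimes B$ has the stated spectral properties, and $K^2$ is doubly stochastic. Choose $Q$ and then $r$ so that $\lambda>0$ and $4\gamma/\sqrt Q+4/\lambda\le\eta$. Choose $D$ as in Theorem 1, and put $q=Dr$ and $c=c_D/r$.

(a) Here $\|V_t\|_1=\|Y_t\|_1=1$, so (4) gives $\|V_{t+1}\|_2\le\delta\|Y_t\|_2$. Thus (6) and (7) hold with $a_t=1$. Since $\Lambda(Y_t)\le1$, Markov's inequality gives

$$\mathbf P\big(\Lambda(Y_t)<\tfrac12\big)\le4\gamma/\sqrt Q\qquad\text{for }t\ge1+\log_{16}m .$$

Outside this event, (5) gives $\|KY_t\|_1\ge\lambda/4$, and so $|\mathbf 1^TV_{t+1}|=|\mathbf 1^TY_t|/\|KY_t\|_1\le4/\lambda$. On the event we use $|\mathbf 1^TV_{t+1}|\le1$.

(b) By induction $V_{2i}$ and $Y_{2i}$ are probability vectors, and $V_{2i+2}=K^2Y_{2i}$. In particular $\mathbf 1^T\xi_{2i}=0$. Put $R_i=K^{2i}-\Pi_n$, so that $\|R_i\|_1\le\min\{2,\sqrt n\,4^{-i}\}$. Then

$$V_{2j}-v_*=R_jv_0+\sum_{i<j}R_{j-i}\,\xi_{2i}.$$

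Since $\sum_{i\ge1}\|R_i\|_1^2\le2+\log_2n$, the bound follows from Lemmas 1 and 2. ∎

**Proof of Theorem 2′.** Put $\Gamma=6e^{32}\gamma$. Choose $Q\ge4\Gamma^2$, $d\ge\max\{64^3,10Q\}$ and $D=192^2$. Set

$$G=64\,P\otimes S_d/d,\qquad A=G-I,\qquad c=2^{-d}c_D .$$

Then $\|G\|_1=64$ and $\|G^2\|_1\le1/64$. So $\|G^j\|_1\le128\cdot2^{-j}$ for all $j$, and $\|G^j\|_1\le1$ for $j\neq1$. The binomial expansion

$$K^t=\sum_j\binom tj\varepsilon^j(1-\varepsilon)^{t-j}G^j \tag{9}$$

gives the stated bound on $\|K^t\|_1$.

Let $h=\lfloor1/(2\varepsilon)\rfloor$, so that $h\varepsilon\in[\frac14,\frac12]$. Let $\mu(y)$ be the vector of block masses $\|y_x\|_1$, and define

$$a_j=\mathbf E\|Y_{jh}\|_1=\mathbf E\|V_{jh}\|_1,\qquad z_j=\sqrt m\,\mathbf E\|\mu(Y_{jh})\|_2 .$$

*Growth.* For $t=h$, the coefficient of $G$ in (9) is at least $h\varepsilon(1-h\varepsilon)\ge3/16$, and the remaining terms have total norm at most one. Let $\|y\|_0\le m$. Lemma 3 and (8) give $\|Gy\|_1\ge32\Lambda(y)$. The Cauchy–Schwarz inequality over the heavy blocks gives $\Lambda(y)\ge\|y\|_1-\sqrt{m/Q}\,\|\mu(y)\|_2$. Since $\mathbf E[Y_{t+h}\mid Y_t]=K^hY_t$, Jensen's inequality yields

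$$a_{j+1}\ge6\big(a_j-z_j/\sqrt Q\big)-a_j. \tag{10}$$

*Spreading.* Entrywise, $\mu(V_{t+1})\le(1-\varepsilon)\mu(Y_t)+64\varepsilon P\mu(Y_t)$. By Lemma 3 and the choice of $D$, it follows that $\|\mu(V_{t+1})\|_2\le\|\mu(Y_t)\|_2$.

The rule preserves phases. So, given $V_{t+1}$, each block mass of $Y_{t+1}$ is a linear functional of the kind in Lemma 1(c), and its mean is the corresponding block mass of $V_{t+1}$. Applying (3) with $v=(1-\varepsilon)Y_t$ and $w=\varepsilon GY_t$ gives

$$\mathbf E\big[\|\mu(Y_{t+1})\|_2^2\,\big|\,Y_t\big]\le\|\mu(Y_t)\|_2^2+\frac{64\gamma^2\varepsilon}m\|Y_t\|_1\|V_{t+1}\|_1 .$$

Over $h$ steps the $\ell^1$ norm grows by a factor of at most $(1+64\varepsilon)^h\le e^{32}$. Summing,

$$m\,\mathbf E\big[\|\mu(Y_{t+h})\|_2^2\,\big|\,Y_t\big]\le m\|\mu(Y_t)\|_2^2+\Gamma^2\|Y_t\|_1^2 .$$

Taking square roots and then expectations gives

$$z_{j+1}\le z_j+\Gamma a_j. \tag{11}$$

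Let $v_0$ have $m$ equal nonzero entries in distinct blocks. Then $Y_0=v_0$ by (3), and $z_0=a_0$. If $z_j\le\Gamma a_j$, then (10) gives $a_{j+1}\ge2a_j$, and (11) gives $z_{j+1}\le2\Gamma a_j\le\Gamma a_{j+1}$. By induction, $a_j\ge2^ja_0\ge4^{\varepsilon jh}a_0$. ∎

**Proof of Theorem 2.** Let $t_1<t_2<\cdots$ be the times at which $\|V_t\|_0>m$. If no further compression intervenes, then

$$\|V_{t_i+j}\|_0\le k(1+q+\dots+q^j)\le2kq^j,$$

which is at most $m$ for $1\le j<s$. Hence $t_{i+1}-t_i\ge s$.

For $j\ge s$ we have $\|K^j\|_1\le C\alpha^j\le\beta^j$. Put $R=C\|b\|_1/(1-\alpha)$. The iteration is exact between the times $t_i$, and compression preserves the norm. Therefore

$$\|V_{t_1}\|_1\le C\beta^{t_1}\|v_0\|_1+R,\qquad\|V_{t_{i+1}}\|_1\le\beta^{t_{i+1}-t_i}\|V_{t_i}\|_1+R .$$

By induction, $\|V_{t_i}\|_1\le C\beta^{t_i}\|v_0\|_1+R/(1-\beta)$.

If $t_i$ is the last of these times before $t$, then $\|V_t\|_1\le C\beta^{t-t_i}\|V_{t_i}\|_1+R\le M_t$. If there is no such time, then $\|V_t\|_1\le C\beta^t\|v_0\|_1+R\le M_t$.

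Finally, $V_t-v_t=\sum_{u<t}K^{t-u}\xi_u$. Here $|||\xi_u|||^2\le2M_u^2/k$ and $M_u\le\beta^{u-t}M_t$. Lemma 1 gives

$$|||V_t-v_t|||^2\le\frac{2C^2M_t^2}{k}\sum_{j\ge1}(\alpha/\beta)^{2j}. \qquad ∎$$

**Proof of Theorem 3.** Suppose that $\gamma_m\to\infty$, and take $\Psi^{m,k}$ with $k=\lceil2m/\gamma_m^2\rceil\le m$. This rule is $\gamma_m$-accurate, and $k/m\le2/\gamma_m^2+1/m\to0$. For each $(q,C,\alpha)$, Theorem 2 therefore applies for all large $m$.

Suppose instead that $\gamma_m\le\gamma$ for infinitely many $m$. Corollary 1 with $\eta=1/16$ provides matrices $2K\in\mathcal K(q,4,1/2)$ of arbitrarily large dimension, with $q$ and $c$ depending only on $\gamma$. Multiplying $V_t$ and $Y_t$ by $2^{-t}$ turns a $\gamma$-accurate scheme for $2K$ into one for $K$. So for each such $m$, the iterates for $2K$ are unbounded in mean once $n\ge m/c$. ∎

**Proof of Theorem 4.** *Upper bound.* Let $s$ be the least integer with $C\alpha^s\le1/2$. Then $q^{s-1}<(2C)^\theta$. Assume $m\ge(2C)^\theta$, and put $k_j=\lfloor m/q^j\rfloor\ge m/(2q^j)$ for $0\le j<s$.

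We proceed in cycles of $s$ steps. At time $is$, draw $m$ independent copies of the vector

$$\|V_{is}\|_1\,\operatorname{sgn}\big((V_{is})_X\big)\,e_X,$$

where the index $X$ has law $|V_{is}|/\|V_{is}\|_1$. (Use zero if $V_{is}=0$.) At time $is+j$, for $0\le j<s$, keep a uniformly random subset of $k_j$ of the copies still present. Let $\hat V_{i,j}$ be their average, and set $Y_{is+j}=K^j\hat V_{i,j}$.

This vector has at most $k_jq^j\le m$ nonzero entries, and its conditional mean is $V_{is+j}$. So we have an $m$-scheme. Conditionally on $V_{is}$, the vector $\hat V_{i,j}$ is an average of $k_j$ independent copies, and so

$$|||\hat V_{i,j}-V_{is}|||^2\le\|V_{is}\|_1^2/k_j .$$

Also $\|\hat V_{i,j}\|_1\le\|V_{is}\|_1$, whence $\|V_{is}\|_1\le2^{-i}$. For $t=is+j+1$,

$$V_t-v_t=K^{j+1}(\hat V_{i,j}-V_{is})+\sum_{l<i}K^{t-ls}(\hat V_{l,s-1}-V_{ls}).$$

The terms are martingale differences indexed by the cycle, and $\|K^{t-ls}\|_1\le1/2$ for $l<i$. Lemma 1 gives

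$$m\,|||V_t-v_t|||^2\le2C^2\alpha^2(\alpha^2q)^j+q^{s-1}\le3\max\{C^2,(2C)^\theta\}.$$

In the last step we used that $(\alpha^2q)^j$ is largest at $j=0$ or at $j=s-1$.

*The lower bound of order $C/\sqrt m$.* In dimension $4m$, let $Ke_i=C\alpha\,e_{i+2m}$ for $i\le2m$ and $Ke_i=0$ otherwise. Let $v_0$ be uniform on the first $2m$ indices. The restriction $Y$ of $Y_0$ to these indices has $\mathbf E\|Y\|_2^2\ge\mathbf E\|Y\|_1^2/m\ge1/m$, while $\|v_0\|_2^2=1/(2m)$. Hence $|||V_1-v_1|||^2\ge C^2\alpha^2/(2m)$.

*The remaining lower bounds.* By decreasing $c_1$, we may assume that $C$ exceeds any constant depending on $q$ and $\alpha$. Let $\ell$ be the largest integer with $C\alpha^{\ell+5}\ge8$, and put $L=q^\ell$. Then $L>(C\alpha^6/8)^\theta$, and we may assume $L\ge N_{16}$.

Take the $16$-regular graph of Section 3 on $L$ vertices. Obtain $W$ from its matrix $P$ by negating eight nonzero entries in every row. Writing $c=c_{16}$, Lemma 3 gives

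$$W\mathbf 1=0,\qquad\|Wu\|_1\ge\tfrac12\|u\|_1\quad\text{if }\|u\|_0\le cL. \tag{12}$$

A *cell* has a *root*, from which descends a complete $q$-ary tree of depth $\ell$. We identify the $L$ *leaves* of this tree with the vertices of the graph. From each leaf $i$ descends a complete binary tree of depth four, whose sixteen *tips* are labeled $(i,i')$ by the neighbors $i'$ of $i$. Each cell also has $L$ *exits*, again identified with the vertices.

Generation $0$ consists of $N$ cells, each with one extra *entry* node. For $g<J$, each exit of a cell of generation $g$ is the root of a new cell of generation $g+1$. The nodes index the basis vectors, and $K$ maps

- an entry node to $C\alpha$ times the root of its cell;
- a tree node other than a tip to $\alpha$ times the average of its children;
- a tip $(i,i')$ to $\operatorname{sgn}(W_{i'i})\,C\alpha$ times exit $i'$;
- an exit of generation $J$ to zero.

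Thus $K^5$ maps the leaves of a cell to its exits by the matrix $C\alpha^5W$. A root is mapped by $K^\ell$ to a constant vector on the leaves of its cell, and so is annihilated by $K^{\ell+5}$. Hence any basis vector picks up the factor $C$ at most once before it is annihilated. Therefore $K\in\mathcal K(q,C,\alpha)$.

Let $v_0$ be uniform on the entry nodes. Fix any $m$-scheme and put $E=\sup_t|||V_t-v_t|||$. Let $t_g=1+\ell+g(\ell+5)$. For a cell $x$ of generation $g$, let $U_x$ be the restriction of $V_{t_g}$ to the leaves of $x$, and let $\sigma_x=\mathbf 1^TU_x$. Write $\sigma^g$ for the vector of these sums, and $w_g=\mathbf E\|\sigma^g\|_1$.

Since $\mathbf EV_t=v_t$, we have

$$w_0\ge C\alpha^{\ell+1}\ge8,\qquad\|\mathbf E\sigma^0\|_2=C\alpha^{\ell+1}/\sqrt N,\qquad\mathbf E\sigma^g=0\quad(g\ge1).$$

Call $x$ heavy if $\|U_x\|_0>cL$, and light otherwise. For the cell rooted at exit $i'$ of $x$, the conditional mean of $\sigma$ given $\mathcal F_{t_g}$ is $C\alpha^{\ell+5}(WU_x)_{i'}$. By Jensen's inequality and (12),

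$$w_{g+1}\ge8\,\mathbf E\sum_x\|WU_x\|_1\ge4\,\mathbf E\sum_{x\text{ light}}|\sigma_x|=4\Big(w_g-\mathbf E\sum_{x\text{ heavy}}|\sigma_x|\Big).$$

Since $\|V_{t_g}\|_0\le qm$, there are fewer than $qm/(cL)$ heavy cells. By the Cauchy–Schwarz inequality and Lemma 1(c),

$$\mathbf E\sum_{x\text{ heavy}}|\sigma_x|\le\sqrt{\frac{qm}{cL}}\,\big(\|\mathbf E\sigma^g\|_2+E\big).$$

Choose $N$ so large that the term involving $\mathbf E\sigma^0$ is at most one.

Suppose that $E\le\sqrt{cL/(qm)}$, or that $qm\le cL$, in which case no cell is heavy. In either case $w_{g+1}\ge4(w_g-2)$, and by induction $w_g\ge8\cdot2^g$. On the other hand, $\sigma^J$ has mean zero for $J\ge1$ and has at most $qm$ nonzero entries, so $w_J\le\sqrt{qm}\,E$. We conclude that every scheme has

$$E\ge\frac{\min\{2^J,\sqrt{cL}\}}{\sqrt{qm}},\qquad\text{and}\qquad E\ge\frac{2^J}{\sqrt{qm}}\quad\text{if }qm\le cL .$$

Letting $J\to\infty$ proves (a) and completes the proof of (b). ∎

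**Proof of Theorem 5.** Consider the first cycle, condition on $y=Y_0$, and scale so that $\|y\|_1=1$. Put $\kappa=\varepsilon\|A\|_1$, so that $s\kappa\le T$. Then $\|V_j\|_1\le(1+\kappa)^j\le e^T$ for $j\le s$.

For $1\le j<s$ we have $V_j=Y_{j-1}+\varepsilon AY_{j-1}$, so Lemma 2 gives

$$|||\xi_j|||^2\le4\kappa(1+\kappa)^{2j}/m. \tag{13}$$

Since $V_s-K^sy=\sum_{j=1}^{s-1}K^{s-j}\xi_j$, Lemma 1 gives $\mathbf E\|V_s-K^sy\|_2^2\le4Te^{2T}/m$.

Let $R=\lceil5T\rceil+6$, and let $X$ be the union of the supports of $|A|^i|y|$ for $0\le i\le R$. As $\|y\|_0\le k$, we have $|X|\le kq^{R+1}\le kq^{5T+8}$. By the Cauchy–Schwarz inequality and the assumption on $m$,

$$\mathbf E\|1_X(V_s-K^sy)\|_1^2\le|X|\cdot4Te^{2T}/m\le1/64 .$$

Outside $X$ we ignore cancellation. The rule satisfies $\mathbf E|\Phi^m(u)|=|u|$ entrywise, so $\mathbf E|V_s|\le(I+\varepsilon|A|)^s|y|$. Expanding this power,

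$$\mathbf E\|1_{X^c}V_s\|_1\le\sum_{i>R}\frac{T^i}{i!}\le2^{-R}e^{2T}.$$

Together with $\|V_s\|_1\le e^T$, this gives $\mathbf E\|1_{X^c}V_s\|_1^2\le2^{-R}e^{3T}\le1/64$.

Now $\|V_s\|_1\le\|K^sy\|_1+\|1_X(V_s-K^sy)\|_1+\|1_{X^c}V_s\|_1$, and therefore

$$\big(\mathbf E\|V_s\|_1^2\big)^{1/2}\le\tfrac14+\tfrac18+\tfrac18=\tfrac12 .$$

The same argument applies to each cycle. Hence $\mathbf E\|V_{is}\|_1^2\le4^{-i}\|v_0\|_1^2$, and the first claim follows.

By Lemma 2 and (13), the sum of $|||\xi_u|||^2$ over cycle $i$ is at most

$$\Big(\frac2k+\frac{4Te^{2T}}m\Big)4^{-i}\|v_0\|_1^2\le\frac3k\,4^{-i}\|v_0\|_1^2 .$$

Also $\|K^j\|_1\le e^T$ for every $j$. Applying Lemma 1 to $V_t-v_t=\sum_{u<t}K^{t-u}\xi_u$ gives $|||V_t-v_t|||^2\le4e^{2T}\|v_0\|_1^2/k$. ∎
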